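# A Complete Classification of Model Checking for Modal Dependence Logic and for Finite Sets of Generalized Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebbing and Lohmann classified model checking for almost all operator fragments of modal dependence logic (MDL) as tractable or NP-complete. They left two fragments open and asked for the exact complexity of the tractable cases.

We settle both fragments. Dependence disjunction with dependence atoms of unbounded arity is NP-complete. The fragment with ◇, dependence disjunction and dependence atoms of arity zero is NL-complete.

The second result is one case of a much more general classification. Consider any finite set of generalized atoms, applied to propositions, and any subset of the five MDL operators, under lax team semantics. We show that model checking is in L or is complete for NL, LOGCFL, P or NP, and we give explicit conditions on the atoms that determine the case. The atoms need not have any closure property.

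Finally, for disjunctions of dependence atoms of fixed arity $k\ge1$, we show that the optimal exponent of the running time is $2^k$, assuming the Strong Exponential Time Hypothesis.

**ACM Subject Classifiers:** F.2.2, F.4.1, D.2.4

## 1 Introduction

Whether one quantity determines another cannot be seen from a single observation. Team semantics therefore evaluates formulae in sets of observations, called *teams*. In Väänänen's modal dependence logic [Vää08] a team is a set of worlds of a Kripke structure, and the atom $\mathrm{dep}(p_1,\dots,p_k,q)$ says that on the team $q$ is a function of $p_1,\dots,p_k$. The operators are □, ◇, ∧, the dependence disjunction ∨, which splits the team, and the classical disjunction ⊔ added by Sevenster [Sev09]. Other properties of the values occurring in a team, such as inclusion, independence or non-emptiness, can serve as atoms too. They are all *generalized atoms* [Kuu15, KMSV14].

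Ebbing and Lohmann [EL12] proved that model checking for MDL is NP-complete. They also classified its operator fragments, for unbounded and for bounded arity $k$. Three questions remained:

1. the fragment with ∨ and dependence atoms of unbounded arity;
2. the fragment with ◇, ∨ and dependence atoms of arity zero;
3. the exact complexity of the cases in P.

Müller and Vollmer [MV13] classified the fragments with dependence atoms, modalities and arbitrary classical connectives, but without ∨. Mahmood and Meier [MM19] studied the parameterized complexity of the propositional case. In first-order dependence logic, Jarmo Kontinen [Kon13] found an NP-complete disjunction of three atoms, and Fröhlich, Kolaitis and Meier [FKM26] classified the disjunctions of two unary atoms.

Other atoms have mostly been treated one at a time. Model checking is NP-complete for modal independence logic [KMSV14], P-complete for lax propositional and modal inclusion logic [HKMV16], and in P for propositional logic with the non-emptiness atom [AKY25].

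In this paper we vary the operators and the atoms together, in the spirit of Schaefer's theorem [Sch78]. We write $\mathrm{MC}(M,\Gamma)$ for model checking under lax semantics with operators from $M$ and atoms from $\Gamma$. Completeness refers to logspace many-one reductions.

**Theorem 1.1.** *Let $M\subseteq\{\Box,\Diamond,\wedge,\vee,\sqcup\}$. If $\Gamma$ is the set of all dependence atoms, the complexity of $\mathrm{MC}(M,\Gamma)$ is given by Table 1. If $\Gamma$ is any finite set of generalized atoms, it is given by Table 2.*

In the tables, + marks an operator in $M$, − marks one outside $M$, and ∗ allows both. The conditions on $\Gamma$ are those of Definition 2.4, and each can be checked by finite inspection. Lower bounds that already hold without atoms come from Proposition 2.6.

| □ | ◇ | ∧ | ∨ | ⊔ | Complexity | Reference |
|---|---|---|---|---|---|---|
| ∗ | ∗ | ∗ | + | ∗ | NP-complete | 3.3 |
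| ∗ | + | ∗ | − | ∗ | NP-complete | [EL12] |
| + | − | ∗ | − | ∗ | NL-complete | [MV13], 3.4 |
| − | − | ∗ | − | ∗ | in L | 3.4 |

*Table 1: Dependence atoms of unbounded arity.*

| □ | ◇ | ∧ | ∨ | ⊔ | Condition on $\Gamma$ | Complexity | Reference |
|---|---|---|---|---|---|---|---|
| ∗ | ∗ | ∗ | + | + | none | NP-complete | 5.1 |
| ∗ | + | + | − | + | none | NP-complete | 5.1 |
| − | − | ∗ | − | ∗ | none | in L | 3.4 |
| + | − | ∗ | − | ∗ | none | NL-complete | 3.4 |
| − | + | − | − | ∗ | none | NL-complete | 5.2 |
| + | + | − | − | ∗ | none | P-complete | 5.2 |
| − | − | − | + | − | covering | in L | 4.2, 4.4 |
| − | + | − | + | − | pairwise covering | NL-complete | 4.2, 4.4 |
| − | − | + | + | − | union closed | in L if convex, else P-complete | 4.5–4.8 |
| − | + | + | − | − | union closed | LOGCFL-complete if quasi-convex, else P-complete | 4.5–4.8 |
| + | − | − | + | − | union closed | LOGCFL-complete if locally convex, else P-complete | 4.5–4.8 |
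| − | + | + | + | − | union closed | LOGCFL-complete if convex, else P-complete | 4.5–4.8 |
| + | − | + | + | − | union closed | LOGCFL-complete if convex, else P-complete | 4.5–4.8 |
| + | + | + | ∗ | − | union closed | P-complete | 4.5, 4.6 |
| + | + | − | + | − | union closed | P-complete | 4.5, 4.6 |

*Table 2: Finite sets of atoms. Whenever the entry under "Condition on $\Gamma$" fails, the problem is NP-complete. The rows partition the 32 operator sets.*

The two tables answer all three questions, the third down to logarithmic space. For disjunctions of $k$-ary dependence atoms, the algorithm in [EL12] tries up to $|S|^{2^k}$ tuples of functions on a structure with $|S|$ worlds. We show in Theorem 4.9 that for $k\geq 1$ this exponent cannot be lowered unless the Strong Exponential Time Hypothesis fails.

## 2 Modal dependence logic and generalized atoms

**Definition 2.1 (Syntax).** An *atom* of width $w\ge1$ is a family $A$ of subsets of $\{0,1\}^w$. Let $\Gamma$ be a set of atoms and $M\subseteq\{\Box,\Diamond,\wedge,\vee,\sqcup\}$. The *$(M,\Gamma)$-formulae* are built with the operators in $M$ from $\top$, $\bot$, $p$, $\neg p$ and $A(\bar p)$. Here $A\in\Gamma$, and $\bar p$ is a tuple of propositions whose length is the width of $A$.

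The dependence atom $D_k$ of arity $k$ has width $k+1$. Its members are the subsets of graphs of functions $\{0,1\}^k\to\{0,1\}$. We put $\mathrm{Dep}_k=\{D_0,\dots,D_k\}$ and $\mathrm{Dep}=\bigcup_k\mathrm{Dep}_k$.

**Definition 2.2 (Semantics).** Let $W=(S,R,\pi)$ be a Kripke structure and $T\subseteq S$. We write $\bar p(s)$ for the tuple of truth values of $\bar p$ in $s$, and $\bar p(T)=\{\bar p(s)\mid s\in T\}$. The set of worlds reachable from $T$ in exactly $d$ steps is $R^d[T]$, and $R[T]=R^1[T]$. A *successor team* of $T$ is a subset of $R[T]$ that contains a successor of every world of $T$. Truth is defined by:

- $W,T\models A(\bar p)$ iff $\bar p(T)\in A$;
- $W,T\models\varphi\wedge\psi$ iff $W,T\models\varphi$ and $W,T\models\psi$;
- $W,T\models\varphi\sqcup\psi$ iff $W,T\models\varphi$ or $W,T\models\psi$;
- $W,T\models\varphi\vee\psi$ iff $T=T_1\cup T_2$ with $W,T_1\models\varphi$ and $W,T_2\models\psi$;
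- $W,T\models\Box\varphi$ iff $W,R[T]\models\varphi$;
- $W,T\models\Diamond\varphi$ iff $W,T'\models\varphi$ for some successor team $T'$ of $T$.

We treat $p$, $\neg p$, $\top$ and $\bot$ as the atoms $\mathcal P(\{1\})$, $\mathcal P(\{0\})$, $\mathcal P(\{0,1\})$ and $\{\emptyset\}$ of width one.

**Definition 2.3 (Model checking).** $\mathrm{MC}(M,\Gamma)$ is the following problem: given a finite $W$, a team $T$ and an $(M,\Gamma)$-formula $\varphi$, decide whether $W,T\models\varphi$.

For dependence atoms this is the problem of [EL12]. There a successor team need not lie inside $R[T]$, which is immaterial because truth in MDL passes to subteams. Their negated dependence atom is equivalent to $\bot$. As they observe, constants and negated propositions can be replaced by fresh propositions, so their presence does not affect the complexity.

**Definition 2.4 (Properties of atoms).** For an atom $A$ of width $w$ and $Z\subseteq\{0,1\}^w$, let $A|Z=\{X\in A\mid X\subseteq Z\}$. The maximal members of $A|Z$ are the *facets of $A$ over $Z$*. We call $A$

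- *union closed* if $X,Y\in A$ implies $X\cup Y\in A$;
- *pairwise covering* if, for every $Z$, any two distinct facets over $Z$ have union $Z$;
- *covering* if, for every $Z$ with at least two facets, the union of all facets over $Z$ is $Z$;
- *convex* if $X\subseteq Y\subseteq X'$ and $X,X'\in A$ imply $Y\in A$;
- *quasi-convex* if $A\setminus\{\emptyset\}$ is convex;
- *locally convex* if $A|Z$ is convex for every $Z\notin A$.

A set of atoms has one of these properties if each of its atoms does.

A union closed atom has at most one facet over each $Z$. Hence each of the first two properties implies the next. Convexity implies the last two. Literals and constants have all six.

**Example 2.5.**

(a) Every $D_k$ contains all singletons and is therefore covering. The atom $D_0=\{\emptyset,\{0\},\{1\}\}$ is pairwise covering but not union closed. The atom $D_1$ is not pairwise covering, since the graphs of the identity and of the constant $0$ both miss $(0,1)$. By Table 2, $\mathrm{MC}(\{\Diamond,\vee\},\mathrm{Dep}_k)$ is NL-complete for $k=0$ and NP-complete for $k\geq1$.

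(b) The inclusion atom $p\subseteq q$ says that $p(T)\subseteq q(T)$. It is union closed. The chain $\{00\}\subset\{00,10\}\subset\{00,10,11\}$ shows that it is not quasi-convex. It is locally convex: on a non-member $Z$ the second coordinate has a constant value $v$, so the only possible members inside $Z$ are $\emptyset$ and $\{vv\}$. With this atom, $\{\Diamond,\wedge\}$ is thus P-complete, while $\{\Box,\vee\}$ is LOGCFL-complete.

(c) The non-emptiness atom is union closed and convex. Its propositional model checking problem is therefore in L, which sharpens the polynomial bound of [AKY25].

We use a standard *composition principle*. Let $\mathcal K$ be L, NL or LOGCFL. If the bits of a polynomial-size table are decidable in $\mathcal K$, and a problem is decidable in $\mathcal K$ given that table, then the problem is in $\mathcal K$. For NL and for $\mathrm{LOGCFL}=\mathrm{SAC}^1$ this follows from closure under complement [Imm88, BCD+89].

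We also need the known bounds for plain modal logic. A plain modal formula holds in a team iff it holds classically in each of its worlds.

**Proposition 2.6.** *The problem $\mathrm{MC}(M,\emptyset)$ is*

1. *in L if $M\subseteq\{\wedge,\vee\}$;*
2. *in LOGCFL if $M\subseteq\{\Diamond,\wedge,\vee\}$ or $M\subseteq\{\Box,\wedge,\vee\}$;*
3. *NL-hard if $M$ contains a modality;*
4. *LOGCFL-hard if $M\supseteq\{\Diamond,\wedge\}$ or $M\supseteq\{\Box,\vee\}$;*
5. *P-hard if $M\supseteq\{\Box,\Diamond\}$.*

*Proof.* Item 1 is Boolean formula evaluation. For item 3, add all loops to a graph with $n$ vertices and label the target with $p$. Then $\Diamond^np$ expresses reachability and $\Box^n\neg p$ expresses its complement.

Items 2, 4 and 5 are due to Beyersdorff et al. [BMM+11, Propositions 3.3, 3.7 and 3.4], whose reductions use only the operators named here. Their upper bound assumes that every world has a successor. To ensure this, add a looping sink as a successor of all worlds and label it with a fresh proposition $o$. Then replace $\Diamond\psi$ by $\Diamond(\neg o\wedge\psi)$ and $\Box\psi$ by $\Box(o\vee\psi)$. ∎

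## 3 Unbounded arity fragments

The general upper bound is obtained as in [EL12, KMSV14].

**Proposition 3.1.** *If $\Gamma$ is finite or $\Gamma=\mathrm{Dep}$, then $\mathrm{MC}(M,\Gamma)$ is in NP for every $M$.*

*Proof.* Traverse the formula from the root. Guess a split at each ∨, a successor team at each ◇ and a side at each ⊔, and check the atoms. ∎

The fragment with only ∨ can express satisfiability for formulae of a special shape. Call a CNF formula *$(k,\ell)$-partite* if its variables are among the $x_{j,u}$ with $1\le j\le\ell$ and $u\in\{0,1\}^k$, and every clause has at most one literal with first index $j$, for each $j$.

**Lemma 3.2.** *From a $(k,\ell)$-partite formula $\chi$ one can construct, in time $2^\ell(|\chi|+k+\ell)^{O(1)}$, a structure $W=(S,\emptyset,\pi)$ such that $\chi$ is satisfiable iff $W,S\models\bigvee_{j=1}^{\ell}D_k(\bar p_j,q_j)$. For fixed $\ell$, logarithmic space suffices.*

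*Proof.* If a clause $C$ has no literal with first index $j$, replace it by $C\vee x_{j,0\cdots0}$ and $C\vee\neg x_{j,0\cdots0}$. Repeating this turns each clause into at most $2^\ell$ clauses with exactly one literal for each $j$.

These clauses are the worlds. In the world $C$, the tuple $(\bar p_j,q_j)$ has value $(u,1)$ if $x_{j,u}\in C$, and value $(u,0)$ if $\neg x_{j,u}\in C$.

The disjunction holds in $S$ iff there are functions $f_1,\dots,f_\ell$ such that every world $C$ satisfies $f_j(\bar p_j(C))=q_j(C)$ for some $j$. This says exactly that the assignment $x_{j,u}\mapsto f_j(u)$ satisfies all clauses. ∎

The first open case now follows. It is a counterpart, for Boolean-valued functions, of Kontinen's first-order result [Kon13].

**Theorem 3.3.** *Let $\vee\in M$. Then $\mathrm{MC}(M,\mathrm{Dep})$ is NP-complete. Hardness holds already for disjunctions of three dependence atoms.*

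*Proof.* Take a 3CNF formula with $n$ variables and name them $y_u$, using strings $u$ of length $k=\lceil\log_2n\rceil$. In the $j$-th literal of each clause, replace $y_u$ by $x_{j,u}$. For every $u$, add the two-literal clauses expressing $x_{1,u}\leftrightarrow x_{2,u}$ and $x_{2,u}\leftrightarrow x_{3,u}$. The result is equisatisfiable and $(k,3)$-partite. Apply Lemma 3.2 and Proposition 3.1. ∎

By [EL12], $\mathrm{MC}(\{\Diamond\},\mathrm{Dep})$ is NP-hard as well. Only the fragments without ◇ and ∨ remain. For dependence atoms, the NL bound below is due to Müller and Vollmer [MV13].

**Theorem 3.4.** *Let $M\subseteq\{\Box,\wedge,\sqcup\}$, and let $\Gamma$ be finite or equal to $\mathrm{Dep}$. Then $\mathrm{MC}(M,\Gamma)$ is in NL. If $\Box\notin M$, it is in L.*

*Proof.* A leaf at modal depth $d$ is evaluated in $R^d[T]$. Membership in these teams is decidable in NL, and is trivial for $d=0$. Given the teams, logarithmic space suffices to evaluate the leaves and then the resulting Boolean formula. ∎

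## 4 Bounded arity fragments

Throughout this section $\Gamma$ is a fixed finite set of atoms. Membership in NP always follows from Proposition 3.1.

We start with formulae $\varphi$ that use only ◇ and ∨. Let the leaves of $\varphi$ be $A_1(\bar p_1),\dots,A_\ell(\bar p_\ell)$, at modal depths $d_1,\dots,d_\ell$. For an instance $(W,T,\varphi)$ and $s\in T$ put
$$V_j(s)=\bar p_j(R^{d_j}[\{s\}]),\qquad Z_j=\bigcup_{s\in T}V_j(s).$$
A *choice* is a tuple $(F_1,\dots,F_\ell)$ in which $F_j$ is a facet of $A_j$ over $Z_j$. It *covers* $s$ if $F_j\cap V_j(s)\neq\emptyset$ for some $j$.

**Lemma 4.1.** *$W,T\models\varphi$ iff some choice covers every world of $T$.*

*Proof.* The operator ◇ distributes over ∨. Indeed, if $T_1'\cup T_2'$ is a successor team of $T$, let $T_i$ consist of the worlds of $T$ with a successor in $T_i'$. Then $T=T_1\cup T_2$, and $T_i'$ is a successor team of $T_i$. The converse follows by taking unions. Hence $\varphi\equiv\bigvee_j\Diamond^{d_j}A_j(\bar p_j)$.

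Next, a team $U$ satisfies $\Diamond^d\psi$ iff some $U'\subseteq R^d[U]$ satisfies $\psi$ and every world of $U$ has a path of length $d$ into $U'$. For the direction from right to left, take as the $i$-th intermediate team the worlds at position $i$ on such paths.

Suppose $T=\bigcup_jT_j$ with $W,T_j\models\Diamond^{d_j}A_j(\bar p_j)$, and let $U'_j$ be a corresponding team at depth $d_j$. Then $\bar p_j(U'_j)\in A_j|Z_j$. Any facet containing this set meets $V_j(s)$ for all $s\in T_j$. These facets form a choice that covers $T$.

Conversely, let a choice cover $T$. Put
$$T_j=\{s\in T\mid F_j\cap V_j(s)\ne\emptyset\},\qquad U'_j=\{t\in R^{d_j}[T]\mid\bar p_j(t)\in F_j\}.$$
Since $F_j\subseteq Z_j$, we have $\bar p_j(U'_j)=F_j\in A_j$. So $U'_j$ shows that $W,T_j\models\Diamond^{d_j}A_j(\bar p_j)$, and the $T_j$ have union $T$. ∎

Part (a) of the next theorem extends the halving argument of [EL12]. Part (b) settles the second open case. It rests on the fact that a world with a long outgoing path also has outgoing paths of all shorter lengths.

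**Theorem 4.2.**

*(a) If $\Gamma$ is covering, then $\mathrm{MC}(\{\vee\},\Gamma)$ is in L.*

*(b) If $\Gamma$ is pairwise covering, then $\mathrm{MC}(\{\Diamond,\vee\},\Gamma)$ is in NL.*

*Proof.* The table of all $V_j(s)$ is computable in L for (a) and in NL for (b). Given this table, we decide the condition of Lemma 4.1 in logarithmic space.

Reject if some index has no facet. Discard every index with exactly one facet, together with the worlds that this facet covers. Keep the sets $Z_j$ unchanged and renumber the remaining indices as $1,\dots,\ell$. Each of them has at least two facets.

(a) Let $c=2^w$, where $w$ is the largest width of an available atom. Each $V_j(s)$ is a singleton, and every element of $Z_j$ lies in a facet. Taking a most frequent value, we can therefore choose $F_j$ to cover at least a $1/c$ fraction of the worlds not yet covered.

If $\ell\ge c\lceil\log_2(|T|+1)\rceil$, at most $|T|(1-1/c)^\ell<1$ worlds stay uncovered, and we accept. Otherwise a choice takes $O(\log(|T|+1))$ bits, and we try all choices.

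(b) Order the indices so that $d_1\le\dots\le d_\ell$. The set $V_j(s)$ is non-empty iff a path of length $d_j$ starts in $s$. So the indices $j$ with $V_j(s)\neq\emptyset$ form an initial segment $1,\dots,h(s)$.

For $j\le h(s)$, at most one facet is disjoint from $V_j(s)$, because any two distinct facets have union $Z_j$. If for some $j\le h(s)$ no facet is disjoint from $V_j(s)$, then every choice covers $s$, and we discard $s$. Otherwise the disjoint facets form a word $u_s$ of length $h(s)$. A choice, read as a word, fails to cover $s$ exactly if it has $u_s$ as a prefix.

If no world remains, accept. Otherwise we use the following claim.

**Claim.** A covering choice exists iff there is a word $u'F$ such that

- $u'$ is a proper prefix of some $u_s$,
- $F$ is a facet for the index $|u'|+1$, and
- $u'F$ is incomparable with every $u_t$ in the prefix order.

Any extension of such a word to length $\ell$ is a covering choice. Conversely, given a covering choice, let $u'$ be its longest prefix that is a prefix of some $u_s$. Since the choice covers $s$, we have $|u'|<|u_s|\le\ell$. Let $F$ be the next letter of the choice. No $u_t$ is a prefix of $u'F$, because $t$ is covered. By maximality of $u'$, the word $u'F$ is a prefix of no $u_t$. This proves the claim.

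A candidate $u'F$ is specified by $s$, $|u'|$ and $F$, so all candidates can be tested in logarithmic space. ∎

We now show that the failure of either condition leads to NP-hardness. Fix an atom $A$ and a set $Z$ over which $A$ has at least two facets, and let $\mathcal F$ be the set of these facets. They are pairwise incomparable, so each is non-empty and different from $Z$.

An instance of the problem $\mathrm{SEL}(\mathcal F)$ consists of a number $n\ge1$ in unary and a set $\mathcal C$ of non-empty partial maps from $\{1,\dots,n\}$ to $\bigcup\mathcal F$. A *solution* is a tuple $(F_1,\dots,F_n)\in\mathcal F^n$ such that every $C\in\mathcal C$ has some $j\in\operatorname{dom}C$ with $C(j)\in F_j$.

**Lemma 4.3.** *It is NP-hard to decide whether an instance of $\mathrm{SEL}(\mathcal F)$ has a solution.*

*Proof.* The set $\bigcup\mathcal F$ lies in no facet. Let $N$ be a minimal subset of it that lies in no facet. Then $N$ has two distinct elements $a_0$ and $a_1$.

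Take a 3CNF formula over $x_1,\dots,x_n$ without empty or tautological clauses. Turn each clause into the map that sends $j$ to $a_1$ if it contains $x_j$, and to $a_0$ if it contains $\neg x_j$. Add the maps $\{j\mapsto a\}$ for all $j$ and all $a\in N\setminus\{a_0,a_1\}$.

A satisfying assignment $\theta$ gives a solution by choosing $F_j\supseteq N\setminus\{a_{1-\theta(x_j)}\}$. Conversely, in a solution each $F_j$ contains $N\setminus\{a_0,a_1\}$, and hence at most one of $a_0$ and $a_1$. Making $x_j$ true iff $a_1\in F_j$ satisfies the formula. ∎

In all reductions below, $\bar p_1,\dots,\bar p_n$ are disjoint tuples of distinct propositions. Unspecified truth values are arbitrary.

**Theorem 4.4.** *$\mathrm{MC}(M,\Gamma)$ is NP-complete if*

*(a) $\vee\in M$ and $\Gamma$ is not covering, or*

*(b) $\Diamond,\vee\in M$ and $\Gamma$ is not pairwise covering.*

*Proof.* (a) Choose $A\in\Gamma$ and $Z$ with a set $\mathcal F$ of at least two facets and an element $z\in Z\setminus\bigcup\mathcal F$. We reduce from $\mathrm{SEL}(\mathcal F)$. Let $T=S=\mathcal C\cup\{e_b\mid b\in Z\}$. Put
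$$\bar p_j(e_b)=b,\qquad \bar p_j(C)=\begin{cases}C(j)&\text{if }j\in\operatorname{dom}C,\\ z&\text{otherwise.}\end{cases}$$
Let $r$ hold exactly in the worlds $e_b$, and take the formula $r\vee\bigvee_{j=1}^nA(\bar p_j)$.

The worlds $e_b$ ensure that $Z_j=Z$. They are exactly the worlds covered by the unique facet of the leaf $r$. Since $z$ is in no facet, the covering choices correspond exactly to the solutions. Lemma 4.1 finishes the proof.

(b) Choose $A\in\Gamma$, a set $Z$, distinct facets $F,G$ over $Z$, and $z\in Z\setminus(F\cup G)$. We reduce from 3SAT with variables $x_1,\dots,x_n$ and no tautological clauses. The formula is $\bigvee_{j=1}^n\Diamond^jA(\bar p)$.

A sequence $(B_1,\dots,B_h)$ of non-empty subsets of $Z$, with $h\le n$, is represented by a root $s$ followed by $h$ layers. Layer $j$ has one world with $\bar p$-value $b$ for each $b\in B_j$. All edges lead from the root to the first layer and from each layer to the next, and all such edges are present. Thus $V_j(s)=B_j$ for $j\le h$, and $V_j(s)=\emptyset$ for $j>h$.

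Let $T$ consist of the roots of disjoint components for the following sequences:

1. $(Z,\dots,Z)$, of length $n$;
2. $(\{z\},\dots,\{z\},Z\setminus H)$, of length $j$, for each $j\le n$ and each facet $H\notin\{F,G\}$;
3. for each clause, the sequence of length $n$ whose $j$-th entry is $Z\setminus G$ if the clause contains $x_j$, is $Z\setminus F$ if it contains $\neg x_j$, and is $\{z\}$ otherwise.

The first root ensures that $Z_j=Z$, and every choice covers it. A facet meets $Z\setminus H$ iff it differs from $H$. As $z\notin F\cup G$, induction on $j$ shows that all roots of the second kind are covered iff every $F_j$ is in $\{F,G\}$.

For such a choice, read $F_j=F$ as "$x_j$ is true". A root of the third kind is then covered iff its clause is satisfied. Lemma 4.1 again gives the result. ∎

For the other operator sets treated in this section, tractability depends on union closure. The three formula shapes in the next proof follow the reductions given for $D_0$ in [EL12].

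We will use one gadget twice. Suppose that worlds $y$ are given with non-empty sets $B_1(y),\dots,B_n(y)\subseteq\{0,1\}^w$. Give each $y$ its own $2^w$ successors, labelled so that their $\bar p_j$-values form exactly $B_j(y)$, for each $j$. For a team $U$ of such worlds $y$ and an atom $A$ of width $w$, Lemma 4.1 gives:

> (∗) $W,U\models\Diamond A(\bar p_j)$ iff some member of $A$ is contained in $\bigcup_{y\in U}B_j(y)$ and meets $B_j(y)$ for every $y\in U$.

**Theorem 4.5.** *Suppose that $\Gamma$ is not union closed and that $M$ contains $\{\wedge,\vee\}$, $\{\Box,\vee\}$ or $\{\Diamond,\wedge\}$. Then $\mathrm{MC}(M,\Gamma)$ is NP-complete.*

*Proof.* Choose $A\in\Gamma$ and $X,Y\in A$ with $Z=X\cup Y\notin A$. No facet over $Z$ contains both $X$ and $Y$, so the set $\mathcal F$ of facets has at least two elements.

*Case $\{\wedge,\vee\}$.* The formula $g\wedge A(\bar p)$ is equivalent to $A'(g,\bar p)$, where $A'=\{\{1\}\times K\mid K\in A\}$. Take any $b\in Z$. Over $(\{1\}\times Z)\cup\{(0,b)\}$, the atom $A'$ has at least two facets, and none contains $(0,b)$. So $A'$ is not covering, and Theorem 4.4(a) applies.

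*Case $\{\Box,\vee\}$.* We reduce from $\mathrm{SEL}(\mathcal F)$. Let $T=\mathcal C\cup\{e_b\mid b\in Z\}$. Each $e_b$ is its own only successor and has $\bar p_j(e_b)=b$ for all $j$. The proposition $r$ holds exactly in these worlds.

Each $C\in\mathcal C$ has successors $(C,b)$ for $b\in Z$. In $(C,b)$, the tuple $\bar p_j$ has value $C(j)$ if $j\in\operatorname{dom}C$, and value $b$ otherwise. The formula is
$$r\vee\bigvee_{j=1}^n\Box A(\bar p_j).$$

Given a solution, let $T_j$ consist of the $e_b$ with $b\in F_j$ and the $C$ with $j\in\operatorname{dom}C$ and $C(j)\in F_j$. Then $\bar p_j(R[T_j])=F_j\in A$, and every $C$ lies in some $T_j$. So the formula holds.

Conversely, suppose that it holds, and let $T_j$ be the team of the disjunct $\Box A(\bar p_j)$. Then $\bar p_j(R[T_j])$ is contained in a facet $F_j$. Each $C$ lies in some $T_j$. For this $j$ we have $j\in\operatorname{dom}C$, since otherwise $\bar p_j(R[T_j])=Z\notin A$. Hence $C(j)\in F_j$.

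*Case $\{\Diamond,\wedge\}$.* We again reduce from $\mathrm{SEL}(\mathcal F)$. Attach the gadget to a world $e$ and to worlds $(j,a)$ for $1\le j\le n$ and $a\in Z$. Put $B_j((j,a))=\{a\}$, and $B_j(y)=Z$ in all other cases.

Let $T=\mathcal C\cup\{t\}$. The only successor of $t$ is $e$. The successors of $C$ are the worlds $(j,C(j))$ with $j\in\operatorname{dom}C$. The formula is
$$\Diamond\bigwedge_{j=1}^n\Diamond A(\bar p_j).$$

Every successor team $U$ of $T$ contains $e$. By (∗), it satisfies the $j$-th conjunct iff $\{a\mid(j,a)\in U\}$ lies in a facet. If this holds for all $j$, these facets form a solution, because $U$ contains a successor of each $C$. Conversely, given a solution, take for $U$ the world $e$ together with all $(j,a)\in R[T]$ such that $a\in F_j$. ∎

For the matching upper bound, call a map $\lambda$ from the nodes of the syntax tree of a ⊔-free formula to teams a *witness* if it satisfies these conditions:

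- the root receives $T$;
- both children of an ∧-node receive the team of that node;
- the team of an ∨-node is the union of the teams of its children;
- the child of a □-node $v$ receives $R[\lambda(v)]$;
- the child of a ◇-node $v$ receives a successor team of $\lambda(v)$;
- every leaf is true in its team.

The formula holds in $T$ iff a witness exists. We describe witnesses by dual-Horn clauses, that is, clauses with at most one negative literal. Durand et al. [DKRV15] used this method for first-order inclusion logic.

**Theorem 4.6.** *If $\Gamma$ is union closed and $\sqcup\notin M$, then $\mathrm{MC}(M,\Gamma)$ is in P.*

*Proof.* Let the variable $x_{v,s}$ stand for $s\in\lambda(v)$. Unit clauses fix the root. For an inner node $v$ with children $v_1,v_2$, or with the single child $v_1$, we use:

- for ∧: $x_{v,s}\leftrightarrow x_{v_i,s}$;
- for ∨: $x_{v_i,s}\to x_{v,s}$ and $x_{v,s}\to x_{v_1,s}\vee x_{v_2,s}$;
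- for both modalities: $x_{v_1,t}\to\bigvee_{s:\,sRt}x_{v,s}$;
- for □ in addition: $x_{v,s}\to x_{v_1,t}$ whenever $sRt$;
- for ◇ in addition: $x_{v,s}\to\bigvee_{t:\,sRt}x_{v_1,t}$.

For a leaf $v=A(\bar p)$ and $a\in\{0,1\}^w$, add a variable $y_{v,a}$ and the condition $y_{v,a}\leftrightarrow\bigvee_{s:\,\bar p(s)=a}x_{v,s}$. All conditions so far are conjunctions of dual-Horn clauses.

It remains to require that $\{a\mid y_{v,a}=1\}\in A$. This is a fixed Boolean relation that is closed under coordinatewise disjunction. Every such relation is definable by dual-Horn clauses, and dual-Horn satisfiability is in P [Sch78]. ∎

Within P, the complexity depends on convexity. A convex union closed property is the conjunction of a pointwise condition and an upward closed one (see [AK25]). For such atoms we can replace the iterated labelling of [HKMV16] by one bottom-up pass and one top-down pass.

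**Theorem 4.7.** *Let $\Gamma$ be union closed.*

*(a) If $\Gamma$ is convex, then $\mathrm{MC}(\{\wedge,\vee\},\Gamma)$ is in L, and both $\mathrm{MC}(\{\Diamond,\wedge,\vee\},\Gamma)$ and $\mathrm{MC}(\{\Box,\wedge,\vee\},\Gamma)$ are in LOGCFL.*

*(b) If $\Gamma$ is quasi-convex, then $\mathrm{MC}(\{\Diamond,\wedge\},\Gamma)$ is in LOGCFL.*

*(c) If $\Gamma$ is locally convex, then $\mathrm{MC}(\{\Box,\vee\},\Gamma)$ is in LOGCFL.*

*Proof.* (a) Reject if an atom without members occurs. Otherwise every atom $A$ that occurs has the largest member $\bigcup A$. Replace each leaf $A(\bar p)$ by a fresh proposition that holds in $s$ iff $\bar p(s)\in\bigcup A$. Let $\|v\|$ be the classical truth set of the resulting subformula at the node $v$.

By induction from the leaves, every witness $\lambda$ for the original formula satisfies $\lambda(v)\subseteq\|v\|$. We therefore reject unless $T\subseteq\|\mathrm{root}\|$.

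Now define $\lambda^*(\mathrm{root})=T$ and, for a child $v'$ of $v$,
$$\lambda^*(v')=\begin{cases}R[\lambda^*(v)]\cap\|v'\|&\text{if $v$ is a modality,}\\ \lambda^*(v)\cap\|v'\|&\text{otherwise.}\end{cases}$$
Since $\lambda^*(v)\subseteq\|v\|$ for all $v$, the map $\lambda^*$ meets the witness conditions at all inner nodes.

By induction from the root, every witness $\lambda$ satisfies $\lambda(v)\subseteq\lambda^*(v)$. At a leaf $v=A(\bar p)$ this gives
$$\bar p(\lambda(v))\subseteq\bar p(\lambda^*(v))\subseteq\textstyle\bigcup A.$$
The outer two sets belong to $A$, so by convexity the middle one does too. Hence a witness exists iff $\lambda^*$ is one.

By Proposition 2.6, the table of the sets $\|v\|$ is computable in LOGCFL, and in L if there is no modality. Given this table, $s\in\lambda^*(v)$ is decidable in NL: guess a world of $T$ and follow the branch to $v$, guessing a successor at each modality and checking membership in each truth set. Without modalities no guessing is needed. Given $\lambda^*$, the leaves can be checked in L. The composition principle yields the bounds.

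(b) If $T=\emptyset$, the only candidate for a witness gives every node the empty team, and we check it directly. If $T\neq\emptyset$, all teams of a witness are non-empty. We may then replace every atom $A$ by $A\setminus\{\emptyset\}$, which is union closed and convex, and apply (a).

(c) For a node $v$ at modal depth $d$, let $T_v=R^d[T]$. Every witness satisfies $\lambda(v)\subseteq T_v$. For a leaf $v=A(\bar p)$ let $Z_v=\bar p(T_v)$, and call $v$ *full* if $Z_v\in A$. Obtain $\varphi'$ from the input formula $\varphi$ by replacing each full leaf by $\top$ and each other leaf by $(A|Z_v)(\bar p)$.

Every witness for $\varphi$ is a witness for $\varphi'$. Conversely, take a witness for $\varphi'$, and enlarge the team of $u$ to $T_u$ for every node $u$ on a branch from the root to a full leaf. If such a node is an ∨-node, one child now has $T_u$ and the other has a subset of it. If it is a □-node, its child now has $R[T_u]$. The full leaves of $\varphi$ are true in their new teams, and the subtrees off these branches are unchanged. So we have a witness for $\varphi$.

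The formula $\varphi'$ is computable in NL. Its atoms come from a fixed finite set that is union closed and convex. Apply (a) and the composition principle. ∎

If any of the three convexity conditions fails, the corresponding problem becomes P-complete. As in the proof for inclusion logic in [HKMV16], a subteam will represent a set of true gates of a monotone circuit.

**Theorem 4.8.** *Let $\Gamma$ be union closed and $\sqcup\notin M$. Then $\mathrm{MC}(M,\Gamma)$ is P-complete if*

*(a) $\wedge,\vee\in M$ and $\Gamma$ is not convex, or*

*(b) $\Diamond,\wedge\in M$ and $\Gamma$ is not quasi-convex, or*

*(c) $\Box,\vee\in M$ and $\Gamma$ is not locally convex.*

*Proof.* Membership in P is Theorem 4.6.

For hardness we use the following problem. We are given a finite set $E$, an element $e_0\in E$, and *rules* $(x_j,E_j)$ for $1\le j\le n$, where $n\geq1$, $x_j\in E$ and $E_j\subseteq E\setminus\{x_j\}$. A set $U\subseteq E$ *respects* rule $j$ if $x_j\notin U$ or $U\cap E_j\ne\emptyset$. The question is whether some $U$ containing $e_0$ respects all rules.

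The P-complete monotone circuit value problem [Gol77] reduces to this. Let $E$ be the set of gates and $e_0$ the output gate. An or-gate $x$ with inputs $y,y'$ gives the rule $(x,\{y,y'\})$. An and-gate gives the rules $(x,\{y\})$ and $(x,\{y'\})$. A false input $x$ gives $(x,\emptyset)$. The set of true gates respects all rules, and by induction every set that respects them contains only true gates.

In each of the three cases there are $A\in\Gamma$ and sets $X_0\subseteq Y_0\subseteq X_1$ with $X_0,X_1\in A$ and $Y_0\notin A$. In (b) we can take $X_0\ne\emptyset$. In (c) we can take $X_1\subseteq Z$ for some $Z\notin A$.

Let $X$ be the largest member of $A|Y_0$, and let $a\in Y_0\setminus X$. Then $X\cup\{a\}\notin A$. Let $Y$ be a minimal member of $A$ with $X\cup\{a\}\subseteq Y\subseteq X_1$, and pick $b\in Y\setminus(X\cup\{a\})$. Then:

> (†) Every member of $A|Y$ that contains $a$ also contains $b$.

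Indeed, the union of such a member with $X$ belongs to $A$, and so it equals $Y$ by minimality.

(a) Let $T=S=E\cup Q$, where $Q=\{f_u\mid u\in Y\setminus\{b\}\}$. The tuple $\bar p_j$ has value $a$ in $x_j$, value $b$ in the worlds of $E_j$, and value $u$ in $f_u$. The proposition $g_j$ holds exactly in $\{x_j\}\cup E_j\cup Q$. The proposition $h_j$ holds everywhere except in $x_j$, and $r$ holds exactly in $E\setminus\{e_0\}$. The formula
$$r\vee\bigwedge_{j=1}^n\bigl(h_j\vee(g_j\wedge A(\bar p_j))\bigr)$$
holds in $T$ iff there is a set $U\subseteq E$ with $e_0\in U$ such that $U\cup Q$ satisfies every conjunct.

We check that $U\cup Q$ satisfies conjunct $j$ iff $U$ respects rule $j$.

- If $x_j\notin U$, give the right disjunct the team $\{f_u\mid u\in X\}$, whose value set is $X$.
- If $U$ meets $E_j$, give it all $g_j$-worlds of $U\cup Q$, whose value set is $Y$.
- If the rule is violated, its team must contain $x_j$ and can only take values in $Y\setminus\{b\}$. This is impossible by (†).

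For (b) and (c), add a new element $e$, and write $U^+=U\cup\{e\}$ for $U\subseteq E$. For $y\in E^+$ put
$$B_j(y)=\begin{cases}\{a\}&\text{if }y=x_j,\\ Y&\text{if }y\in E_j,\\ X&\text{otherwise.}\end{cases}$$
The union of the $B_j(y)$ over $y\in U^+$ is $X$ or $Y$ if $U$ respects rule $j$. It is $X\cup\{a\}$ if $U$ violates the rule.

(b) Since $X\ne\emptyset$, we can attach the gadget of (∗) to the worlds of $E^+$. Let $T$ consist of three new worlds whose sets of successors are $\{e_0\}$, $\{e\}$ and $E^+$. The successor teams of $T$ are exactly the sets $U^+$ with $e_0\in U$.

If $U$ respects rule $j$, the above union is itself a member of $A$ as required in (∗). If $U$ violates the rule, (∗) asks for a member inside $X\cup\{a\}$ that contains $a$, which (†) excludes. Hence $\Diamond\bigwedge_j\Diamond A(\bar p_j)$ holds in $T$ iff the instance is positive.

(c) Since $Z\notin A$, some $z\in Z$ lies outside the largest member of $A|Z$. Let $T=E^+$. Give $y\in E^+$ a successor $(y,j,u)$ for every $j$ and every $u\in B_j(y)$. In this successor, $\bar p_j$ has value $u$ and every other $\bar p_i$ has value $z$. Let $r$ be false exactly in $e_0$, in $e$ and in the worlds $(x_j,j,a)$. The formula
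$$r\vee\Box\Bigl(r\vee\bigvee_{j=1}^nA(\bar p_j)\Bigr)$$
holds in $T$ iff $R[U^+]$ satisfies the inner disjunction for some $U\subseteq E$ containing $e_0$.

If $U$ respects all rules, give $A(\bar p_j)$ all worlds of $R[U^+]$ with middle component $j$. Their value set is $X$ or $Y$, and these teams have union $R[U^+]$.

Conversely, suppose that $R[U^+]$ satisfies the inner disjunction. All values in $R[U^+]$ lie in $Z$. So the team of $A(\bar p_i)$ avoids the value $z$, and it consists of worlds with middle component $i$. If $U$ violated rule $j$, the world $(x_j,j,a)$ would therefore be in the team of $A(\bar p_j)$. The value set of that team would contain $a$ and lie inside $X\cup\{a\}$, contradicting (†). ∎

We close this section by returning to dependence atoms. The problem $\mathrm{MC}(\{\vee\},\mathrm{Dep}_k)$ is in L for each $k$, but it is NP-complete when $k$ is unbounded. The next theorem measures how the cost grows with $k$.

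The Strong Exponential Time Hypothesis (SETH) [IP01] states that for every $\delta>0$ there is a $q$ such that $q$-SAT with $n$ variables has no deterministic algorithm with running time $O(2^{(1-\delta)n})$. Running times refer to random access machines.

**Theorem 4.9.** *Fix $k\ge1$. On inputs of length $N$, the problem $\mathrm{MC}(\{\vee\},\mathrm{Dep}_k)$ is decidable in deterministic time $N^{2^k+o(1)}$. If SETH holds, it is not decidable in deterministic time $O(N^{2^k-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* Put $K=2^k$.

*Upper bound.* Delete the disjuncts that are literals or constants, together with the worlds satisfying them. Pad the remaining $\ell$ atoms to arity $k$ with a proposition that is false everywhere. Each atom can cover half of any team by a constant function, so we accept if $2^\ell>|T|$.

Otherwise compute tables $H_0,\dots,H_\ell$. The table $H_i$ is indexed by functions $f_1,\dots,f_i\colon\{0,1\}^k\to\{0,1\}$ and values $a_{i+1},\dots,a_\ell\in\{0,1\}^{k+1}$. Its entry is true iff there is a world of $T$ whose value for the $j$-th atom lies outside the graph of $f_j$ for all $j\le i$ and equals $a_j$ for all $j>i$.

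The table $H_0$ is read off the input. An entry of $H_i$ is the disjunction of the $K$ corresponding entries of $H_{i-1}$ with $a_i$ outside the graph of $f_i$. The formula holds iff $H_\ell$ has a false entry. Each table has
$$2^{Ki}(2K)^{\ell-i}\le2^{K\ell}\le|T|^K$$
entries, and there are $O(\log N)$ tables.

*Lower bound.* Suppose there is an algorithm with running time $O(N^{K-\varepsilon})$, where without loss of generality $\varepsilon\le1$. Fix $q$ and put $\eta=\varepsilon/(2K(K+1))$.

By the sparsification lemma [IPZ01], a $q$-CNF formula with $n$ variables can be rewritten in time $2^{\eta n}n^{O(1)}$ as a disjunction of at most $2^{\eta n}$ formulae in $q$-CNF over the same variables. Each of them has at most $cn$ clauses, where $c$ depends only on $q$ and $\eta$.

Consider one of these formulae. At most $\eta n$ variables occur more than $qc/\eta$ times. Put each of them into a block of its own. On the other variables, the graph joining any two that share a clause has bounded degree. Colour it greedily with $O(1)$ colours, and cut each colour class into blocks of size $K$, with at most one smaller block per class.

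This gives $\ell\le n/K+\eta n+O(1)$ blocks, and no clause contains two variables of the same block. After deleting tautological clauses and renaming variables, the formula is $(k,\ell)$-partite. Lemma 3.2 turns it into a model checking instance of length $2^\ell n^{O(1)}$.

The total time for deciding the original formula is at most
$$2^{\eta n}\cdot2^{(n/K+\eta n)(K-\varepsilon)}\cdot n^{O(1)}\le2^{(1-\varepsilon/(2K))n}\cdot n^{O(1)}.$$
The saving $\varepsilon/(2K)$ does not depend on $q$, which contradicts SETH. ∎

## 5 Classical disjunction

In the presence of ⊔, the choice of the finite set $\Gamma$ no longer matters. The hard cases are those found in [EL12]. They also follow from Section 4.

**Theorem 5.1.** *Let $\Gamma$ be finite, and let $M\supseteq\{\vee,\sqcup\}$ or $M\supseteq\{\Diamond,\wedge,\sqcup\}$. Then $\mathrm{MC}(M,\Gamma)$ is NP-complete.*

*Proof.* The formula $p\sqcup q$ defines an atom of width two. Its facets over $\{00,01,10\}$ are $\{10\}$ and $\{01\}$, so it is neither covering nor union closed. Apply Theorems 4.4(a) and 4.5 to this atom. Membership is Proposition 3.1. ∎

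The last theorem covers the fragments without ∧ and ∨.

**Theorem 5.2.** *Let $\Gamma$ be finite. Then $\mathrm{MC}(M,\Gamma)$ is in P if $M\subseteq\{\Box,\Diamond,\sqcup\}$, and in NL if $M\subseteq\{\Diamond,\sqcup\}$.*

*Proof.* Both modalities distribute over ⊔. Hence the input formula holds iff $\mu A(\bar p)$ holds for some leaf $A(\bar p)$, where $\mu$ is the string of modalities above that leaf.

The formula $A(\bar p)$ holds in a team iff $\{X\}(\bar p)$ holds in it for some $X\in A$. By distributivity, $\mu A(\bar p)$ holds iff $\mu\{X\}(\bar p)$ holds for some $X\in A$. The finitely many atoms $\{X\}$ are union closed, so Theorem 4.6 gives the first bound.

If $\mu=\Diamond^d$, use Lemma 4.1 with $\ell=1$. The sets $V_1(s)$ are computable in NL, and there are only constantly many facets to try. ∎

All entries of Tables 1 and 2 are now established, which proves Theorem 1.1.

## 6 Conclusion

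We have classified model checking under lax semantics for all 32 sets of MDL operators, both for unbounded dependence atoms and for every finite set of generalized atoms. The two fragments left open in [EL12] fall on opposite sides: one is NP-complete (Theorem 3.3) and the other is NL-complete (Theorem 4.2).

For finite sets of atoms, the complexity depends on the atoms in ten of the 32 cases. In eight of them, assuming $\mathrm P\neq\mathrm{NP}$, union closure is necessary and sufficient for tractability (Theorems 4.5 and 4.6). The exceptions are $\{\vee\}$ and $\{\Diamond,\vee\}$, exactly the operator sets of the two open cases. There the weaker covering conditions take its place (Theorems 4.2 and 4.4).

Several questions remain. We have not refined the cases in L into circuit classes, and we have not treated strict semantics. For infinite sets of atoms our lower bounds still apply, but the upper bounds can fail, as Theorem 3.3 shows. It would be interesting to know for which infinite families Table 2 remains valid.
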